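# A short proof of state and control error estimates for sparse elliptic control problems without Tikhonov term

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider box-constrained distributed control of a semilinear elliptic equation on a convex $C^{1,1}$ domain of dimension at most three. The cost may contain an $L^1$ term but has no Tikhonov term. States are approximated by linear finite elements and controls by piecewise constants on quasi-uniform meshes. Casas and Mateos proved error estimates for strong local discrete minimizers converging weakly* to a local solution that satisfies a second order sufficient condition. We give one short proof of their state and control estimates, including the quadratic growth on which they rest. Under their hypotheses, it improves the $L^2$ error of the states from $O(\sqrt h)$ to $O(h)$. Under their additional measure condition on the adjoint state, with exponent $\gamma\in(0,1]$, it improves the $L^1$ error of the controls from $O(h^{\gamma^2})$ to $O(h^{2\gamma/(1+\gamma)})$.

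**Keywords** optimal control · semilinear elliptic equations · sparse controls · second order conditions · error estimates

**Mathematics Subject Classification (2010)** 35J61 · 49K20 · 49M25

## 1 Introduction

In this paper we revisit the error analysis of Casas and Mateos [8] for semilinear elliptic control problems without Tikhonov regularization. They approximate a local solution $\bar u$, satisfying a second order condition on an extended critical cone, by piecewise constant strong local minimizers $\bar u_h$. Their state estimate [8, Theorem 7] is $\|\bar y_h-\bar y\|_{L^2}\le C\sqrt h$. Under the measure condition (6.1) below, they also obtain the orders $h^{\gamma^2}$ for the controls and $h^{\gamma(\gamma+1)/2}$ for the states [8, Theorem 9]. With the same hypotheses we prove
$$\|\bar y_h-\bar y\|_{L^2(\Omega)}\le Ch\qquad\text{and, if (6.1) holds,}\qquad \|\bar u_h-\bar u\|_{L^1(\Omega_h)}\le Ch^{\frac{2\gamma}{1+\gamma}} .$$
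These estimates imply both theorems. No result of [8] is used in the proofs. (A correction to [8] appeared in 2022, which we have not consulted. The numbering we quote is that of the original manuscript.)

The analysis in [8] builds on [9] and on the growth theorem of [7]. That theorem is proved by distinguishing three cases, the last of which is split again. The same scheme is followed in [8, Appendix A] and, for infinite horizon parabolic problems, in [5]. For the variational discretization of linear problems, see Deckelnick and Hinze [11].

The closest later work is by Jork [13], who omits the sparsity term and assumes growth conditions weaker than the hypotheses of [8]. Using the linearized state, he improves the control rate to $h^\gamma$, and improves it further under additional assumptions on a level set of the switching function. We make no comparison with this last result.

Our proof differs from the earlier ones in three respects.

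1. We expand the cost in the state increment, so no derivative of the control-to-state map is needed. If the first order term dominates, growth is immediate. Otherwise, one truncation of $u-\bar u$ is a critical direction, and its linearized state equals the state increment up to second order. This step uses an elliptic $L^1$–$L^2$ estimate, and we make no claim about parabolic problems.
2. The optimal control is a monotone function of the adjoint state. A summation by parts then shows that averaging $\bar u$ over the elements increases the cost by only $O(h^2)$, whatever the switching set looks like. We have not found this estimate in the literature.
3. The control estimate follows in three lines from the same comparison of costs. We need no discrete adjoint state, discrete optimality condition, $W^{2,p}$ theory or sharp maximum norm estimate.

Several ingredients are borrowed. Comparing $\bar u_h$ with the projection of $\bar u$ by means of a growth inequality is the strategy of [8, 9, 13]. Expansions through the Hamiltonian are classical; see [1] for strong minima of elliptic problems. Cutting $u-\bar u$ according to the size of the switching function, and using $\|\eta\|_{L^2}^2\le\|\eta\|_{L^\infty}\|\eta\|_{L^1}$, come from [7]. The $L^1$–$L^2$ bound for the linearization error is used in [4, 13]. The level set argument in Section 6 is the usual one; see [11, 14].

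Section 2 contains the assumptions and the expansion of the cost. Quadratic growth is proved in Section 3, and the discretization is studied in Section 4. Sections 5 and 6 give the estimates for the states and the controls.

## 2 Assumptions and preliminary results

Let $\Omega\subset\mathbb R^n$, $n\le3$, be a bounded domain with $C^{1,1}$ boundary $\Gamma$. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. Given real numbers $\alpha<\beta$ and $\mu\ge0$, the problem is
$$\min_{u\in U_{\rm ad}}J(u)=\int_\Omega L(x,y_u)\,dx+\mu\|u\|_1, \tag{P}$$
where $U_{\rm ad}=\{u\in L^\infty(\Omega):\alpha\le u\le\beta\text{ a.e.}\}$ and $y_u$ solves
$$Ay_u+f(x,y_u)=u\ \text{ in }\Omega,\qquad y_u=0\ \text{ on }\Gamma. \tag{2.1}$$
The assumptions are those of [8].

**(A1)** $Ay=-\sum_{i,j}\partial_{x_j}(a_{ij}\partial_{x_i}y)$ is uniformly elliptic, with $a_{ij}\in C^{0,1}(\bar\Omega)$. Its bilinear form is denoted by $a(\cdot,\cdot)$.

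**(A2)** $f$ and $L$ are Carathéodory functions of class $C^2$ in $y$, with $f(\cdot,0)\in L^\infty(\Omega)$, $f_y\ge0$ and $L(\cdot,0)\in L^1(\Omega)$.

**(A3)** For $y$ in any bounded interval, $f_y,f_{yy},L_y,L_{yy}$ are bounded and $f_{yy},L_{yy}$ are uniformly continuous in $y$, in both cases uniformly for a.e. $x$.

Below, $C$ denotes constants independent of $u\in U_{\rm ad}$ and of the parameters $\varepsilon$ and $h$.

We recall the linear theory (the Lax–Milgram lemma and [12, Theorem 9.15, Lemma 9.17]). If $b$ is measurable, $0\le b\le B$ and $v\in L^2(\Omega)$, the solution $z\in H_0^1(\Omega)$ of $Az+bz=v$ satisfies
$$\|z\|_{H_0^1}\le C\|v\|_{H^{-1}},\qquad \|z\|_{H^2}\le C\|v\|_2, \tag{2.2}$$
where $C$ depends on $b$ only through $B$. The same holds for the adjoint operator $A^*$. Solving $A^*\psi+b\psi=z$ and using $H^2(\Omega)\subset C(\bar\Omega)$, we get $\|z\|_2^2=\int_\Omega v\psi\,dx\le C\|v\|_1\|z\|_2$. Hence
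$$\|z\|_2\le C\|v\|_1. \tag{2.3}$$

It is also classical that (2.1) has a unique solution in $H_0^1(\Omega)\cap L^\infty(\Omega)$, and that $\|y_u\|_\infty\le M$ for some $M$ and all $u\in U_{\rm ad}$; see e.g. [3]. By (2.2), these states are bounded in $H^2(\Omega)$, hence relatively compact in $C(\bar\Omega)$. For $u,w\in U_{\rm ad}$ we can write $f(x,y_u)-f(x,y_w)=b\,(y_u-y_w)$ with $0\le b\le C$. Therefore
$$\|y_u-y_w\|_{H_0^1}\le C\|u-w\|_{H^{-1}}, \tag{2.4}$$
and, by compactness, for controls in $U_{\rm ad}$,
$$u_k\to u\ \text{ in }H^{-1}(\Omega)\quad\Longrightarrow\quad\|y_{u_k}-y_u\|_\infty\to0. \tag{2.5}$$

Fix $\bar u\in U_{\rm ad}$, with state $\bar y$. Its adjoint state $\bar\varphi\in H^2(\Omega)\cap H_0^1(\Omega)$ solves
$$A^*\bar\varphi+f_y(x,\bar y)\bar\varphi=L_y(x,\bar y).$$
We set $\mathcal H(x,y)=L(x,y)-\bar\varphi(x)f(x,y)$ and
$$E(u)=\int_\Omega\big[\bar\varphi\,(u-\bar u)+\mu(|u|-|\bar u|)\big]dx,\qquad Q(z)=\int_\Omega\mathcal H_{yy}(x,\bar y)\,z^2\,dx .$$

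**Lemma 1** *There are a constant $C_0$ and a nondecreasing function $\omega$ with $\omega(0+)=0$ such that, for every $u\in U_{\rm ad}$ and $\eta=y_u-\bar y$,*
$$J(u)-J(\bar u)=E(u)+R(u), \tag{2.6}$$
*where*
$$|R(u)|\le C_0\|\eta\|_2^2,\qquad \big|R(u)-\tfrac12Q(\eta)\big|\le\omega(\|\eta\|_\infty)\,\|\eta\|_2^2. \tag{2.7}$$

*Proof* The adjoint equation gives $a(\eta,\bar\varphi)=\int_\Omega\mathcal H_y(x,\bar y)\eta\,dx$. Testing the difference of the two state equations with $\bar\varphi$, we find
$$\int_\Omega\bar\varphi\,(u-\bar u)\,dx=\int_\Omega\big[\mathcal H_y(x,\bar y)\eta+\bar\varphi\,(f(x,y_u)-f(x,\bar y))\big]dx .$$
Thus (2.6) holds with
$$R(u)=\int_\Omega\big[\mathcal H(x,y_u)-\mathcal H(x,\bar y)-\mathcal H_y(x,\bar y)\eta\big]dx.$$
Taylor's formula in $y$, (A3) and the boundedness of $\bar\varphi$ give (2.7). ∎

## 3 Optimality conditions and quadratic growth

From now on $\bar u$ is a *local solution* of (P), meaning that $J(\bar u)\le J(u)$ for all $u\in U_{\rm ad}$ close to $\bar u$ in $L^\infty(\Omega)$. This is the weakest of the notions in [8, Definition 1].

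For $p\in\mathbb R$, let $S(p)$ be the set of minimizers of $t\mapsto pt+\mu|t|$ on $[\alpha,\beta]$. Adding the two minimality inequalities gives
$$(p-p')(t'-t)\ge0\qquad\text{for }t\in S(p),\ t'\in S(p'). \tag{3.1}$$
In particular, $m(p)=\min S(p)$ is nonincreasing, hence Borel measurable.

**Lemma 2** *We have $\bar u(x)\in S(\bar\varphi(x))$ for a.e. $x\in\Omega$.*

*Proof* Take $u=m(\bar\varphi)$ and $u_\theta=\bar u+\theta(u-\bar u)$. By Lemma 1, (2.4) and the convexity of $E$,
$$0\le J(u_\theta)-J(\bar u)\le\theta E(u)+C\theta^2$$
for small $\theta>0$. So $E(u)\ge0$. The integrand of $E(u)$ is nonpositive, hence it vanishes a.e. ∎

Given $u\in U_{\rm ad}$, define
$$d_u=\bar\varphi+\mu s_u,\qquad s_u=\begin{cases}\operatorname{sign}\bar u&\text{where }\bar u\ne0,\\ 1&\text{where }\bar u=0\le u,\\ -1&\text{where }\bar u=0>u.\end{cases}$$
With $u_\theta=\bar u+\theta(u-\bar u)$, the product $d_u(u-\bar u)$ is the right derivative at $\theta=0$ of the convex function $\theta\mapsto\bar\varphi u_\theta+\mu|u_\theta|$. It is nonnegative by Lemma 2, and it is at most the increment of this function over $[0,1]$. Consequently
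$$\int_\Omega|d_u|\,|u-\bar u|\,dx\le E(u),\qquad\text{and also}\qquad |d_u|\ge\big||\bar\varphi|-\mu\big|. \tag{3.2}$$

For $v\in L^2(\Omega)$, let $z_v\in H_0^1(\Omega)$ solve $Az_v+f_y(x,\bar y)z_v=v$, and put
$$J'(\bar u;v)=\int_\Omega\bar\varphi v\,dx+\mu\int_{\{\bar u\neq0\}}\operatorname{sign}(\bar u)\,v\,dx+\mu\int_{\{\bar u=0\}}|v|\,dx .$$
For $\tau>0$, the extended critical cone $C^\tau_{\bar u}$ of [7, 8] consists of the functions $v\in L^2(\Omega)$ such that

- (a) $v\ge0$ where $\bar u=\alpha$, and $v\le0$ where $\bar u=\beta$;
- (b) $v=0$ where $\big||\bar\varphi|-\mu\big|>\tau$;
- (c) $\bar\varphi v\le0$ where $\bar u=0$ and $|\bar\varphi|=\mu$;
- (d) $J'(\bar u;v)\le\tau\|z_v\|_1$.

Condition (c) is void if $\mu=0$. The second order sufficient condition is
$$\exists\,\delta,\tau>0:\qquad Q(z_v)\ge\delta\|z_v\|_2^2\quad\forall v\in C^\tau_{\bar u}. \tag{3.3}$$
This is exactly [8, (3.8)], where $Q(z_v)$ is written $F''(\bar u)v^2$.

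**Theorem 1** *If the local solution $\bar u$ satisfies (3.3), there exist $\varepsilon,\kappa>0$ such that*
$$\kappa\|y_u-\bar y\|_2^2\le J(u)-J(\bar u)\qquad\forall u\in U_{\rm ad}\ \text{ with }\ \|y_u-\bar y\|_\infty\le\varepsilon. \tag{3.4}$$

*Proof* Decreasing $\tau$ shrinks the cone, so we may assume $\tau<2\mu$ when $\mu>0$. Let $\eta=y_u-\bar y$ satisfy $\|\eta\|_\infty\le\varepsilon\le1$, and set $r=\|\eta\|_2\le C\varepsilon$. If $E(u)\ge(C_0+1)r^2$, Lemma 1 gives $J(u)-J(\bar u)\ge r^2$. Suppose then that $E(u)\le(C_0+1)r^2$, and define
$$v=(u-\bar u)\,\chi_{\{|d_u|\le\tau\}} .$$
By (3.2), $\|v-(u-\bar u)\|_1\le E(u)/\tau\le Cr^2$. Moreover,
$$\big(A+f_y(x,\bar y)\big)(z_v-\eta)=v-(u-\bar u)+\big[f(x,y_u)-f(x,\bar y)-f_y(x,\bar y)\eta\big],$$
and the bracket is bounded pointwise by $C\eta^2$. Hence (2.3) yields
$$\|z_v-\eta\|_2\le Cr^2. \tag{3.5}$$

We check that $v\in C^\tau_{\bar u}$. Property (a) is inherited from $u-\bar u$, and (b) follows from (3.2). At a point where $\bar u=0$, $|\bar\varphi|=\mu$ and $\bar\varphi\,(u-\bar u)>0$, we have $|d_u|=2\mu>\tau$, so $v=0$. This proves (c). For (d), estimate (3.5) gives
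$$r^2\le\varepsilon\|\eta\|_1\le\varepsilon\|z_v\|_1+C\varepsilon r^2 .$$
Thus, for small $\varepsilon$, we have $r^2\le2\varepsilon\|z_v\|_1$ and
$$J'(\bar u;v)=\int_\Omega d_uv\,dx\le E(u)\le2(C_0+1)\varepsilon\|z_v\|_1\le\tau\|z_v\|_1 .$$

By (3.3), the bounded quadratic form $Q-\delta\|\cdot\|_2^2$ is therefore nonnegative at $z_v$. By (3.5), its values at $z_v$ and $\eta$ differ by at most $Cr^3\le C\varepsilon r^2$. So $Q(\eta)\ge(\delta-C\varepsilon)r^2$. Since $E(u)\ge0$, Lemma 1 gives
$$J(u)-J(\bar u)\ge\Big(\frac\delta2-C\varepsilon-\omega(\varepsilon)\Big)r^2\ge\frac\delta4r^2$$
for small $\varepsilon$, independent of $u$. We take $\kappa=\min\{1,\delta/4\}$. ∎

## 4 Discretization of the control problem

Assume from now on that $\Omega$ is convex. Let $\{\mathcal T_h\}_{h>0}$ be a quasi-uniform family of triangulations, so that $\operatorname{diam}T\le h$ and $|T|\ge ch^n$ for all $T\in\mathcal T_h$, with $c>0$ fixed. Let $\Omega_h$ be the interior of the union of the elements. As in [8], the boundary nodes lie on $\Gamma$ and $\operatorname{dist}(x,\Gamma)\le Ch^2$ on $\partial\Omega_h$. In particular, $|\Omega\setminus\Omega_h|\le Ch^2$.

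Let $Y_h$ be the space of continuous piecewise linear functions that vanish outside $\Omega_h$. The discrete state $y_h(u)\in Y_h$ is the solution of
$$a(y_h,z_h)+\int_{\Omega_h}f(x,y_h)z_h\,dx=\int_{\Omega_h}uz_h\,dx\qquad\forall z_h\in Y_h. \tag{4.1}$$
It exists and is unique because $f$ is continuous and nondecreasing in $y$. Let $U_{h,\rm ad}$ be the set of piecewise constant functions on $\mathcal T_h$ with values in $[\alpha,\beta]$. The discrete problem is
$$\min_{u_h\in U_{h,\rm ad}}J_h(u_h)=\int_{\Omega_h}\big[L(x,y_h(u_h))+\mu|u_h|\big]dx. \tag{P$_h$}$$
We extend every discrete control by $\bar u$ on $\Omega\setminus\Omega_h$, so that $U_{h,\rm ad}\subset U_{\rm ad}$. This convention does not affect weak* limits.

We need only the basic *linear* finite element estimates; see [10, Sections 3.2 and 3.3], and [15, Section 5.2] for the boundary strip. Suppose that $0\le b\le B$, $y\in H^2(\Omega)\cap H_0^1(\Omega)$, $y_h\in Y_h$ and
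$$a(y-y_h,z_h)+\int_\Omega b\,(y-y_h)z_h\,dx=0\qquad\forall z_h\in Y_h.$$
Then, with $C$ depending on $b$ only through $B$,
$$\|y-y_h\|_2\le Ch^2\|y\|_{H^2},\qquad\|y-y_h\|_\infty\le Ch^{1/2}\|y\|_{H^2}. \tag{4.2}$$
The first bound is the Aubin–Nitsche estimate. The second follows from it by interpolation and an inverse inequality, since $n\le3$. The semilinear version is standard too (cf. [6]), and we include its proof.

**Lemma 3** *For all sufficiently small $h$ and all $u\in U_{\rm ad}$,*
$$\|y_h(u)-y_u\|_2\le Ch^2,\qquad\|y_h(u)-y_u\|_\infty\le Ch^{1/2}. \tag{4.3}$$
*Moreover, there is a number $c_h$ such that*
$$|J(u_h)-J_h(u_h)-c_h|\le Ch^2\qquad\forall u_h\in U_{h,\rm ad}. \tag{4.4}$$

*Proof* Let $\tilde f(x,\cdot)$ coincide with $f(x,\cdot)$ on $[-M-1,M+1]$ and be continued by constants outside this interval. Let $\tilde y_h$ solve (4.1) with $\tilde f$ in place of $f$. Then $f(x,y_u)-\tilde f(x,\tilde y_h)=b\,(y_u-\tilde y_h)$ with $0\le b\le C$, so (4.2) applies to $y_u$ and $\tilde y_h$. For small $h$ it gives $|\tilde y_h|\le M+1$, whence $\tilde y_h=y_h(u)$. This proves (4.3).

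Put $c_h=\int_{\Omega\setminus\Omega_h}[L(x,0)+\mu|\bar u|]\,dx$. Since $y_h(u_h)=0$ outside $\Omega_h$,
$$J(u_h)-J_h(u_h)-c_h=\int_\Omega\big[L(x,y_{u_h})-L(x,y_h(u_h))\big]dx .$$
Now (4.4) follows from (A3) and (4.3). ∎

Let $\pi_h\bar u\in U_{h,\rm ad}$ be the control equal, on each element, to the mean value of $\bar u$. The next lemma is the source of the improved rates. It uses neither (3.3) nor any structure of $\bar u$ beyond Lemma 2.

**Lemma 4** *We have $\|\pi_h\bar u-\bar u\|_{H^{-1}}\le Ch$ and $E(\pi_h\bar u)\le Ch^2$.*

*Proof* Extend $\bar\varphi$ to a compactly supported function in $H^2(\mathbb R^n)$ [12, Theorem 7.25], and set $\bar u=m(\bar\varphi)$ outside $\Omega$. Then $\bar u\in S(\bar\varphi)$ a.e. in $\mathbb R^n$.

For $\psi\in L^1(\mathbb R^n)$, symmetrizing as in the proof of Chebyshev's integral inequality gives
$$\int_\Omega\psi\,(\pi_h\bar u-\bar u)\,dx=\sum_{T\in\mathcal T_h}\frac1{2|T|}\int_T\int_T\big(\psi(x)-\psi(x')\big)\big(\bar u(x')-\bar u(x)\big)\,dx'dx. \tag{4.5}$$
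We take absolute values, use $|T|\ge ch^n$, and enlarge the region of integration to all pairs with $|x'-x|\le h$. Writing $x'=x+\xi$, we obtain
$$\Big|\int_\Omega\psi\,(\pi_h\bar u-\bar u)\,dx\Big|\le C\sup_{|\xi|\le h}I_\psi(\xi), \tag{4.6}$$
where
$$I_\psi(\xi)=\int_{\mathbb R^n}|\psi(x)-\psi(x+\xi)|\,|\bar u(x+\xi)-\bar u(x)|\,dx .$$

If $\psi\in H_0^1(\Omega)$ is extended by zero, then $I_\psi(\xi)\le(\beta-\alpha)|\xi|\,\|\nabla\psi\|_1$. This proves the first estimate.

If $\psi=\bar\varphi$, then (3.1) allows us to remove the absolute values in $I_\psi$. A translation of the variable gives
$$\begin{aligned}I_{\bar\varphi}(\xi)&=\int_{\mathbb R^n}\big(\bar\varphi(x)-\bar\varphi(x+\xi)\big)\big(\bar u(x+\xi)-\bar u(x)\big)\,dx\\&=\int_{\mathbb R^n}\bar u(x)\big[\bar\varphi(x+\xi)-2\bar\varphi(x)+\bar\varphi(x-\xi)\big]dx\\&\le\max\{|\alpha|,|\beta|\}\,|\xi|^2\,\|D^2\bar\varphi\|_{L^1(\mathbb R^n)} .\end{aligned}$$
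In the last step we used that the bracket equals $\int_{-1}^1(1-|t|)\,D^2\bar\varphi(x+t\xi)[\xi,\xi]\,dt$ for a.e. $x$. Finally, $\|\pi_h\bar u\|_1\le\|\bar u\|_1$, so (4.6) yields
$$E(\pi_h\bar u)\le\int_\Omega\bar\varphi\,(\pi_h\bar u-\bar u)\,dx\le Ch^2. \qquad ∎$$

## 5 Error estimates for the states

We consider controls $\bar u_h\in U_{h,\rm ad}$, with discrete states $\bar y_h=y_h(\bar u_h)$, that are strong local minimizers of (P$_h$) with a uniform radius. That is, for some $\rho,h_0>0$ and all $h\le h_0$,
$$J_h(\bar u_h)\le J_h(u_h)\qquad\forall u_h\in U_{h,\rm ad}\ \text{ with }\ \|y_h(u_h)-\bar y_h\|_{L^\infty(\Omega_h)}\le\rho/2. \tag{5.1}$$
This is hypothesis (5.4) of [8].

**Theorem 2** *Assume (A1)–(A3) and the hypotheses of Section 4 on the domain and the meshes. Let $\bar u$ be a local solution of (P) satisfying (3.3). Let $\{\bar u_h\}_h$ satisfy (5.1) and $\bar u_h\overset{*}{\rightharpoonup}\bar u$ in $L^\infty(\Omega)$. Then there is a constant $C$, independent of $h$, such that*
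$$\|\bar y_h-\bar y\|_{L^2(\Omega)}\le Ch\qquad\text{and}\qquad E(\bar u_h)\le Ch^2 .$$

*Proof* Both quantities are bounded uniformly in $h$ (for the first, test (4.1) with $\bar y_h$), so it suffices to consider small $h$.

By Lemma 4, $\pi_h\bar u\to\bar u$ in $H^{-1}(\Omega)$. The same holds for $\bar u_h$, because $L^2(\Omega)$ embeds compactly in $H^{-1}(\Omega)$. By (2.5) and (4.3), the continuous and discrete states of both $\pi_h\bar u$ and $\bar u_h$ converge uniformly to $\bar y$. Hence, for small $h$, (3.4) applies to $\bar u_h$, and (5.1) gives $J_h(\bar u_h)\le J_h(\pi_h\bar u)$. Therefore
$$\begin{aligned}\kappa\|y_{\bar u_h}-\bar y\|_2^2&\le J(\bar u_h)-J(\bar u)&&\text{by (3.4)}\\&\le J(\pi_h\bar u)-J(\bar u)+Ch^2&&\text{by (4.4), as $c_h$ cancels}\\&\le E(\pi_h\bar u)+C\|\pi_h\bar u-\bar u\|_{H^{-1}}^2+Ch^2&&\text{by Lemma 1 and (2.4)}\\&\le Ch^2&&\text{by Lemma 4.}\end{aligned}$$
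Together with (4.3), this proves the state estimate. The same chain and Lemma 1 give
$$E(\bar u_h)\le J(\bar u_h)-J(\bar u)+C_0\|y_{\bar u_h}-\bar y\|_2^2\le Ch^2. \qquad ∎$$

*Remark 1* Since $h\le C\sqrt h$, Theorem 2 contains [8, Theorem 7]. The additional bound on $L(\cdot,0)$ near $\Gamma$ assumed in [8, (5.7)] is not needed. If only the order $\sqrt h$ is wanted, the second half of Lemma 4 can be skipped, because
$$E(\pi_h\bar u)\le\|\bar\varphi\|_{H_0^1}\|\pi_h\bar u-\bar u\|_{H^{-1}}\le Ch.$$

## 6 Error estimates for bang-off-bang controls

We now add the measure condition [8, (6.1)]:
$$\exists K>0,\ \gamma\in(0,1]:\qquad\operatorname{meas}\big\{x\in\Omega:\big||\bar\varphi(x)|-\mu\big|\le t\big\}\le Kt^\gamma\quad\forall t>0. \tag{6.1}$$

**Theorem 3** *Under the assumptions of Theorem 2 and (6.1), there is a constant $C$, independent of $h$, such that*
$$\|\bar u_h-\bar u\|_{L^1(\Omega_h)}\le Ch^{\frac{2\gamma}{1+\gamma}} .$$

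*Proof* Split $\Omega$ according to whether $\big||\bar\varphi|-\mu\big|$ exceeds $t$. By (3.2), (6.1) and Theorem 2,
$$\|\bar u_h-\bar u\|_1\le\frac{E(\bar u_h)}t+(\beta-\alpha)Kt^\gamma\le C\Big(\frac{h^2}t+t^\gamma\Big).$$
Choose $t=h^{2/(1+\gamma)}$. ∎

For $\gamma\in(0,1]$ we have $2\gamma/(1+\gamma)\ge\gamma\ge\gamma^2$ and $1\ge\gamma(\gamma+1)/2$. Thus Theorems 2 and 3 contain both estimates of [8, Theorem 9], and they improve both when $\gamma<1$.

*Remark 2 (Continuous piecewise linear controls.)* Theorems 2 and 3 also hold for this control space. Let $e_i$ be the nodal basis functions on $\Omega_h$, including those of the boundary nodes. Replace $\pi_h\bar u$ on $\Omega_h$ by Carstensen's quasi-interpolant [2],
$$\int_{\Omega_h}k_h(\cdot,x')\bar u(x')\,dx',\qquad k_h(x,x')=\sum_i\frac{e_i(x)e_i(x')}{\int_{\Omega_h}e_i\,dx} .$$
The kernel $k_h$ is symmetric and nonnegative, with integral one in each variable. Hence the quasi-interpolant is admissible, it does not increase the $L^1$ norm, and (4.5) holds with the weight $k_h/2$ on $\Omega_h\times\Omega_h$. Moreover, $k_h\le Ch^{-n}$ and $k_h=0$ for $|x-x'|>2h$. So (4.6) holds with $|\xi|\le2h$, and the rest of the proof is unchanged.

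*Remark 3 (Variational discretization.)* If the controls are not discretized, we replace $\pi_h\bar u$ by $\bar u$, and Theorems 2 and 3 follow without Lemma 4. Under (6.1), sharper rates for this particular scheme are given in [8, Remark 7]; see also [11]. Our argument does not recover those rates.
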